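# The Price of Quadratically Invariant Sparsity in Robust Stabilization of Input/Output Decoupled Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a strictly proper linear time-invariant plant $G$, with no poles on the stability boundary, can be stabilized under a quadratically invariant block sparsity pattern. Sabău and Martins singled out the plants that have a doubly coprime factorization with block diagonal denominators. We ask how much the pattern costs for these plants. The cost is the $\mathcal H_\infty$ norm of $K(I+GK)^{-1}$, the reciprocal of the additive robustness margin.

We prove that the sparse optimum is at most $2+\frac2\pi\log_2 r$ times the centralized one, where $r$ is the smaller of the numbers of input and output blocks. This bound is independent of the pattern, the block sizes and the order of the plant. With $r$ scalar inputs and $r$ scalar outputs, the worst ratio over all such patterns and plants is $(\frac1\pi+o(1))\ln r$. The lower triangular pattern is asymptotically the worst, and its worst ratio is exactly the norm of triangular truncation. Without block diagonal denominators the ratio is unbounded, but our upper bounds still hold relative to a finite dimensional relaxation that imposes the pattern only at the unstable poles. The main tool is a Nehari theorem with a prescribed zero pattern.

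## I. Introduction

This paper concerns the performance that is lost when a linear time-invariant (LTI) output-feedback controller must vanish in prescribed blocks. We measure the loss by the ratio of the constrained optimal cost to the centralized one, and call this ratio the *price of sparsity*.

### A. Previous Results

Quadratic invariance [2] makes sparsity-constrained design convex. Sabău and Martins [1] reduced stabilizability under such constraints to exact model matching. They also introduced *input/output decoupled* doubly coprime factorizations, for which their test can be checked block by block. Stabilizability of systems over graphs was related to structured realizability in [3]. Methods for computing constrained optima include the convergent approximations of [4] and the state-space solution for nested patterns in [5]. These works do not bound the constrained optimum in terms of the centralized one.

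Comparisons with the centralized optimum are available under other hypotheses. For certain plants a centralized $\mathcal H_\infty$ optimum is itself sparse [6]. Under spatial decay, quadratic costs can be approached by controllers with a large enough communication radius [7], [8].

The unconstrained robust stabilization problem is a Nehari problem [9], [10]. The obvious way to make its solution sparse is to delete the forbidden blocks. This may multiply the cost by the Schur multiplier norm of the pattern, which is asymptotic to $\frac1\pi\ln r$ for the triangular pattern [11] but can be of order $\sqrt r$ for other quadratically invariant patterns. We know of no earlier bound that improves on deletion for arbitrary patterns.

### B. Contributions of this Paper

We study a quantitative question suggested by [1, Section V].

**Problem I.1.** Let a plant have an input/output decoupled factorization and no poles on the stability boundary. Suppose that it is stabilizable under a quadratically invariant pattern. How large can the price of sparsity be for the cost $\|K(I+GK)^{-1}\|_\infty$, and which patterns are the most expensive?

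Corollary V.1 bounds the price by $2+\frac2\pi\log_2r$ for blocks of any size. For scalar blocks, Theorem V.2 finds the exact worst price of the triangular pattern. Corollary V.3 shows that no pattern is asymptotically worse, even in the leading constant $1/\pi$.

The upper bounds follow from Theorem IV.4. That theorem allows block diagonal weights and needs no decoupling. It compares the sparse optimum with a relaxation which, for decoupled plants, is the centralized problem.

### C. Paper Organization

Sections II and III set up the notation and the design problem. Section IV states the sparse Nehari theorem and applies it to general plants. Section V treats decoupled plants, proves sharpness and delimits the result by two examples. Section VI concludes. The two analytic estimates behind the Nehari theorem are proved in the Appendices.

**Relation to known techniques.** Logarithmic dependence on dimension is familiar in matrix harmonic analysis [12]. The passage between triangular matrices and analytic functions in Section V is standard; see [13]. Appendix I combines outer factorization with the Riesz projection, as is done in [13], [14], and uses Cotlar's squaring argument in its Schatten class form [15].

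Appendix II needs a matrix version of Zygmund's conjugate function inequality with the correct leading constant; noncommutative conjugate function inequalities with unspecified constants are in [16]. We obtain it by Cauchy averaging of resolvents, a device known from [17]. Stopping an analytic martingale at geometric levels is also a classical device; see [18].

## II. Preliminaries

The plant $G$ is a strictly proper real-rational $m\times p$ transfer function matrix (TFM), in negative feedback with a proper controller $K$. We write TFMs in the variable $\zeta=1/z$ in discrete time and $\zeta=(s-1)/(s+1)$ in continuous time. A TFM is then stable exactly when it has no poles in $|\zeta|\le1$. Strict properness means $G(\zeta_\infty)=0$, where $\zeta_\infty$ is $0$ or $1$, respectively.

| Symbol | Meaning |
|---|---|
| $\mathbb T$, $\int$ | unit circle, and integral over it with total mass one |
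| $\mathbb A^{p\times m}$ | stable real-rational $p\times m$ TFMs |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_\infty$ | largest singular value, and its supremum on $\mathbb T$ |
| $\Vert Z\Vert_q$ | $\big(\int\operatorname{tr}(Z^*Z)^{q/2}\big)^{1/q}$ |
| $P_-$ | projection onto the negative Fourier coefficients |
| $\mathcal C$ | conjugation, $\mathcal C\zeta^k=-i\operatorname{sgn}(k)\zeta^k$ |
| $h_G(K)$ | the *response* $K(I+GK)^{-1}$ |

Thus $2P_-Z=Z-i\,\mathcal CZ-\int Z$. The *Hermitian dilation* of $Z$ is $\left[\begin{smallmatrix}0&Z\\ Z^*&0\end{smallmatrix}\right]$. Dilation commutes with $\mathcal C$.

**Assumption II.1.** Throughout, $G$ has no poles on $\mathbb T$.

A *doubly coprime factorization* (DCF) of $G$ consists of stable TFMs with $G=NM^{-1}=\tilde M^{-1}\tilde N$ and

$$
\begin{bmatrix}Y&X\\-\tilde N&\tilde M\end{bmatrix}
\begin{bmatrix}M&-\tilde X\\N&\tilde Y\end{bmatrix}=I. \tag{1}
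$$

By Youla's parametrization and [1, Proposition IV.1], the responses of the stabilizing controllers form the set

$$
\mathcal R=\{MX+MQ\tilde M:\ Q\in\mathbb A^{p\times m}\}. \tag{2}
$$

## III. Norm-Optimal Control subject to Sparsity Constraints

### A. Sparsity Constraints and Quadratic Invariance

Partition the inputs into $r_u$ blocks and the outputs into $r_y$ blocks, and put $r=\min(r_u,r_y)$. Given a binary $r_u\times r_y$ matrix $K^{\rm bin}$, let $\mathcal V$ be the space of complex $p\times m$ matrices whose $(i,j)$ block is zero whenever $K^{\rm bin}_{ij}=0$. Let $\mathcal S$ be the space of real-rational TFMs with values in $\mathcal V$.

We write $Z=Z_{\mathcal S}+Z_\perp$ for the splitting into allowed and forbidden blocks. The Schur multiplier norm of the pattern is

$$
\sigma=\max\{\|Z_{\mathcal S}\|:\ Z\in\mathbb C^{p\times m},\ \|Z\|\le1\}.
$$

The splitting commutes with multiplication by block diagonal matrices on either side.

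The constraint is *quadratically invariant* (QI) under $G$ if $KGK\in\mathcal S$ for all $K\in\mathcal S$. In that case [2, Theorem 14] gives

$$
K\in\mathcal S\iff h_G(K)\in\mathcal S. \tag{3}
$$

### B. Decoupled Denominators

Following [1, Remark V.5], take a right coprime factorization of each block column of $G$, and collect the denominators in a block diagonal TFM $D_u$. Define $D_y$ in the same way from left coprime factorizations of the block rows. Then $D_u$, $D_y$, $GD_u$ and $D_yG$ are stable. Every unstable pole of $D_u^{-1}$ or $D_y^{-1}$ is a pole of $G$.

**Definition III.1** ([1]). A DCF is *input/output decoupled* if $M$ and $\tilde M$ are block diagonal. We call $G$ *decoupled* if it has such a DCF.

For a decoupled plant we may take $D_u=M$ and $D_y=\tilde M$. Indeed, by (1), each block column of $\left[\begin{smallmatrix}M\\N\end{smallmatrix}\right]$ has a stable left inverse, and the same argument applies to the rows.

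### C. The Cost

Fix a TFM $T_1\in\mathcal S$ and square block diagonal TFMs $T_2,T_3$, such that $T_1$, $T_2^{\pm1}$ and $T_3^{\pm1}$ have no poles on $\mathbb T$. Define

$$
J(K)=\|T_1+T_2\,h_G(K)\,T_3\|_\infty. \tag{4}
$$

Let $\gamma$ be the infimum of $J$ over all stabilizing controllers, and $\gamma_{\mathcal S}$ the infimum over those in $\mathcal S$. The *unweighted cost* has $T_1=0$, $T_2=I$ and $T_3=I$. Its reciprocal is the stability margin for additive perturbations of the plant [9].

## IV. Main Result

For $W\in\mathcal S$ with no poles on $\mathbb T$, put

$$
d(W)=\inf_{Q\in\mathbb A^{p\times m}}\|W+Q\|_\infty,
\qquad
d_{\mathcal S}(W)=\inf_{Q\in\mathcal S\cap\mathbb A^{p\times m}}\|W+Q\|_\infty .
$$

By Nehari's theorem [10], $d(W)$ is the norm of the Hankel operator with symbol $W$. We compare the two distances by duality.

A *test function* is an $m\times p$ matrix trigonometric polynomial $F$ such that $\|F\|_1\le1$ and $\int\operatorname{tr}(QF)=0$ for every $\mathcal V$-valued polynomial $Q$ in $\zeta$.

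**Proposition IV.1.** $d_{\mathcal S}(W)\le\sup_F\left|\int\operatorname{tr}(WF)\right|$, where $F$ ranges over the test functions.

*Proof.* Let $\mathcal P$ be the space of $\mathcal V$-valued polynomials. Since $W$ is real, replacing $Q\in\mathcal P$ by $\frac12\big(Q(\zeta)+\overline{Q(\bar\zeta)}\big)$ does not increase $\|W+Q\|_\infty$. Hence $d_{\mathcal S}(W)\le\operatorname{dist}(W,\mathcal P)$.

By the Hahn–Banach theorem, there is a functional $\ell$ of norm at most one on $C(\mathbb T;\mathbb C^{p\times m})$ that vanishes on $\mathcal P$ and satisfies $\ell(W)=\operatorname{dist}(W,\mathcal P)$. Compose $\ell$ with the $j$th Fejér mean. The result has norm at most one, vanishes on $\mathcal P$, and depends on finitely many Fourier coefficients. It is therefore of the form $Z\mapsto\int\operatorname{tr}(ZF_j)$ for a test function $F_j$. The Fejér means of $W$ converge uniformly, so $\int\operatorname{tr}(WF_j)\to\ell(W)$. ∎

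**Theorem IV.2 (Sparse Nehari theorem).** For every pattern and every $W\in\mathcal S$ with no poles on $\mathbb T$,

$$
d_{\mathcal S}(W)\le\kappa\,d(W),\qquad \kappa=\min(\sigma,\kappa_1,\kappa_2),
$$

where

$$
\kappa_1=2+\frac2\pi\log_2r,
\qquad
\kappa_2=\frac1\pi\Big(2+\sqrt{10+\ln(m+p)}\Big)^2. \tag{5}
$$

*Proof.* The stable part of $W$ lies in $\mathcal S$, so we may assume $W=P_-W$. Let $\varphi=W+Q$ with $Q$ stable. We must show that $d_{\mathcal S}(W)\le\kappa\|\varphi\|_\infty$. By homogeneity, it suffices to prove $d_{\mathcal S}(W)\le\kappa$ when

$$
\|\varphi\|_\infty\le1,\qquad W=P_-\varphi\in\mathcal S. \tag{6}
$$

Since $\varphi_{\mathcal S}=W+Q_{\mathcal S}$, we have $d_{\mathcal S}(W)\le\sigma$. Under (6), Appendix I proves that $|\int\operatorname{tr}(WF)|\le\kappa_1$ for every test function $F$, and Appendix II proves the same with $\kappa_2$. Proposition IV.1 completes the proof. ∎

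### A. Imposing the Pattern Only at the Unstable Poles

**Definition IV.3.** A stabilizing controller $K$ is *locally admissible* if $D_u^{-1}\,h_G(K)_\perp\,D_y^{-1}$ is stable. The infimum of $J$ over these controllers is denoted by $\gamma_{\rm loc}$.

Local admissibility amounts to finitely many linear conditions on the Taylor coefficients of $h_G(K)$ at the unstable poles of $G$.

**Theorem IV.4.** Let $\mathcal S$ be QI under $G$, and suppose that some controller in $\mathcal S$ stabilizes $G$. For the cost (4),

$$
\gamma_{\rm loc}\le\gamma_{\mathcal S}\le\kappa\,\gamma_{\rm loc}.
$$

*Proof.* By (3), every stabilizing controller in $\mathcal S$ is locally admissible. This gives the first inequality.

From (1) we get $M^{-1}=Y+XG$ and $\tilde M^{-1}=\tilde Y+G\tilde X$. Hence $M^{-1}D_u$ and $D_y\tilde M^{-1}$ are stable, and (2) shows that

$$
\mathcal R+D_u\mathbb A^{p\times m}D_y=\mathcal R. \tag{7}
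$$

Let $K$ be locally admissible, with response $R$. Then $R_\perp=D_uZ_0D_y$ for a stable $Z_0$. By (7), $R_{\mathcal S}+D_uZD_y$ belongs to $\mathcal R$ for every stable $Z$.

Spectral factorization of the diagonal blocks gives

$$
T_2D_u=\Theta_1U_1,\qquad D_yT_3=U_2\Theta_2 .
$$

Here all factors are real-rational and block diagonal, each $\Theta_i$ is unitary on $\mathbb T$, and $U_i^{\pm1}$ are stable. Put

$$
W=\Theta_1^{-1}(T_1+T_2R_{\mathcal S}T_3)\Theta_2^{-1}\in\mathcal S.
$$

The response $R_{\mathcal S}+D_uZD_y$ then has cost $\|W+U_1ZU_2\|_\infty$.

The choice $Z=Z_0$ shows that $d(W)\le J(K)$. As $Z$ ranges over $\mathcal S\cap\mathbb A^{p\times m}$, so does $U_1ZU_2$, and the corresponding controllers lie in $\mathcal S$ by (3). Therefore $\gamma_{\mathcal S}\le d_{\mathcal S}(W)\le\kappa J(K)$. Taking the infimum over $K$ proves the second inequality. ∎

### B. Computational Considerations

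The proof shows that the locally admissible responses form the set $(\mathcal R\cap\mathcal S)+D_u\mathbb A^{p\times m}D_y$. The second summand contains $(\det D_u\det D_y)\mathbb A^{p\times m}$, so it has finite real codimension in $\mathbb A^{p\times m}$. Modulo this summand, $\mathcal R\cap\mathcal S$ is thus represented by an affine family with a finite dimensional parameter $x$.

Consequently $\gamma_{\rm loc}=\min_x d(W(x))$ with $W(x)$ affine in $x$. The Hankel operators involved have finite rank, so this is a finite dimensional largest-singular-value minimization.

## V. Input/Output Decoupled Plants

### A. Theorem IV.4 Revisited

**Corollary V.1.** Let $G$ be decoupled, let $\mathcal S$ be QI under $G$, and suppose that some controller in $\mathcal S$ stabilizes $G$. For the cost (4),

$$
\gamma\le\gamma_{\mathcal S}\le\kappa\gamma\le\Big(2+\frac2\pi\log_2r\Big)\gamma .
$$

*Proof.* Fix $R_0\in\mathcal R\cap\mathcal S$. By (2), every $R\in\mathcal R$ equals $R_0+MQ\tilde M$ with $Q$ stable. The denominators are block diagonal, so $R_\perp=MQ_\perp\tilde M$. Every stabilizing controller is therefore locally admissible, and $\gamma_{\rm loc}=\gamma$. ∎

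The same identity gives $R_{\mathcal S}\in\mathcal R$. Deleting blocks never increases the Frobenius norm, so on these plants sparsity costs nothing if (4) is measured in the $\mathcal H_2$ norm.

### B. The Triangular Pattern Is Asymptotically the Worst

In this subsection $m=p=r$, all blocks are scalar, and the cost is unweighted. For a pattern $\mathcal S$, let $\Pi(\mathcal S)$ be the supremum of $\gamma_{\mathcal S}/\gamma$ over the plants that satisfy the hypotheses of Corollary V.1 and have $\gamma>0$. Set $\Pi(\mathcal S)=1$ if there are none. Let $\sigma_r$ be the value of $\sigma$ for the lower triangular pattern.

**Theorem V.2.** For the lower triangular pattern, $\Pi(\mathcal S)=\sigma_r\ge\frac1\pi\ln r$.

*Proof.* Corollary V.1 gives $\Pi(\mathcal S)\le\sigma_r$. For the converse we construct an extremal Nehari problem and then a plant that nearly realizes it.

*The Nehari problem.* Choose a matrix $A$ with $\|A\|\le1$ and $\|A_{\mathcal S}\|=\sigma_r$. We may take $A$ real: multiply its rows and columns by phases so that $A_{\mathcal S}$ has nonnegative leading singular vectors, and then take the real part.

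Let $b(\zeta)=(2\zeta-1)/(2-\zeta)$. This function is stable, has modulus one on $\mathbb T$, and vanishes only at $\zeta=1/2$. Put

$$
B=\operatorname{diag}(b,b^2,\dots,b^r),\qquad
\varphi=b^{-1}B^{-1}AB,\qquad W=\varphi_{\mathcal S}.
$$

The entries of $\varphi$ are $A_{ij}b^{j-i-1}$, so $\varphi_\perp$ is stable and $d(W)\le\|\varphi\|_\infty\le1$.

If $Q$ is stable and lower triangular, then $bB(W+Q)B^{-1}$ is lower triangular with entries $A_{ij}+b^{i-j+1}Q_{ij}$ for $i\ge j$. It is therefore stable and equals $A_{\mathcal S}$ at $\zeta=1/2$. The maximum principle gives $d_{\mathcal S}(W)\ge\sigma_r$.

*The plant.* Fix $0<\varepsilon<1$ and put $k=r+1$. The TFM $P=b^kW$ is a lower triangular polynomial in $b$ with no constant term. Define

$$
X=\varepsilon I+P,\qquad
N=\frac1\varepsilon\sum_{l=0}^{k-1}(-P/\varepsilon)^l+b^kC .
$$

Since $b(\zeta_\infty)\ne0$, the constant lower triangular matrix $C$ can be chosen so that $N(\zeta_\infty)=0$. By the geometric sum identity, both $I-XN$ and $I-NX$ are divisible by $b^k$. The stable TFMs

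$$
M=\tilde M=b^kI,\quad \tilde N=N,\quad \tilde X=X,\quad
Y=b^{-k}(I-XN),\quad \tilde Y=b^{-k}(I-NX)
$$

then satisfy (1).

Thus $G=b^{-k}N$ is strictly proper and decoupled, with no poles on $\mathbb T$. It is lower triangular, so $\mathcal S$ is QI under it. By (2), its responses are

$$
b^{2k}\big(W+\varepsilon b^{-k}I+Q\big),\qquad Q\in\mathbb A^{r\times r},
$$

and such a response lies in $\mathcal S$ exactly when $Q$ does. Hence $G$ is stabilizable in $\mathcal S$, with $\gamma\le1+\varepsilon$ and $\gamma_{\mathcal S}\ge\sigma_r-\varepsilon>0$. Corollary V.1 ensures $\gamma>0$. Letting $\varepsilon\to0$ gives $\Pi(\mathcal S)\ge\sigma_r$.

*The size of $\sigma_r$.* We recall the classical estimate. The numbers $1/(\pi(l+\frac12))$, $l\in\mathbb Z$, are the Fourier coefficients of $ie^{-i\theta/2}$ on $(0,2\pi)$. The Toeplitz matrix with entries $1/(\pi(i-j+\frac12))$ therefore has norm at most one. Testing its lower triangular part on the all-ones vector gives

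$$
\sigma_r\ge\frac1{\pi r}\sum_{l=0}^{r-1}\frac{r-l}{l+\frac12}
\ge\frac1\pi\Big(\sum_{l=0}^{r-1}\frac1{l+\frac12}-1\Big)\ge\frac1\pi\ln r. \qquad ∎
$$

**Corollary V.3.** With the maximum taken over all $r\times r$ patterns with scalar blocks,

$$
\frac1\pi\ln r\le\max_{\mathcal S}\Pi(\mathcal S)\le\frac1\pi\Big(2+\sqrt{10+\ln 2r}\Big)^2 .
$$

In particular, the maximum is $\frac1\pi\ln r+O(\sqrt{\ln r})$ as $r\to\infty$.

*Proof.* Combine Theorem V.2 with the bound $\kappa\le\kappa_2$ in Corollary V.1. ∎

### C. A Numerical Example

Let $H$ be a Hadamard matrix of order $r/2$, and let $B^{\rm bin}$ mark its positive entries. The pattern

$$
K^{\rm bin}=\begin{bmatrix}I&0\\B^{\rm bin}&I\end{bmatrix}
$$

is closed under multiplication, so it is QI under every plant with the same pattern. Placing $H$ in the lower left block shows that $\sigma\ge\frac12(\sqrt{r/2}-1)$.

For $r=2^{16}$ this gives $\sigma>90$, whereas $\kappa_1<12.2$. The triangular pattern of the same size has $\Pi(\mathcal S)>3.5$.

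### D. Two Limits of Corollary V.1

Both examples are in discrete time.

*Decoupling cannot be dropped.* Take $G=[\varepsilon\ \ 1]^T/(z-2)$ with $\varepsilon>0$, the QI pattern $[1\ \ 0]$, and the unweighted cost. Let $\gamma_0>0$ be the optimum for the scalar plant $1/(z-2)$. Then $\gamma_{\mathcal S}=\gamma_0/\varepsilon$ and $\gamma\le\gamma_0$, so the price is at least $1/\varepsilon$.

*The cost (4) cannot be replaced by the norm of the whole closed-loop matrix $H(G,K)$ of [1].* Take the lower triangular pattern and the stable, hence decoupled, plant

$$
G=\begin{bmatrix}0&0\\g&0\end{bmatrix},\qquad g=\frac1{z-\alpha},\quad 0<\alpha<1 .
$$

Every $K\in\mathcal S$ has $GKG=0$. Hence $(I+GK)^{-1}G=G$, which has norm $1/(1-\alpha)$. The controller $\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ is stabilizing, and up to sign its nonconstant closed-loop entries are $1/(1+g)$ and $g/(1+g)$. These are bounded by $2/\alpha$, so the ratio is unbounded as $\alpha\to1$.

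## VI. Conclusions

For a decoupled plant with no poles on the stability boundary, passing the stabilizability test of [1] under a QI pattern also guarantees performance. The best additive robustness margin is then within a logarithmic factor of the centralized one. For scalar blocks the worst factor is asymptotic to $\frac1\pi\ln r$, and the triangular pattern reaches it. For blocks of unrestricted size the order is also $\ln r$, but we have not determined the leading constant, which lies between $1/\pi$ and $2/(\pi\ln2)$.

## Appendix I

This Appendix proves the bound $\kappa_1$. The first lemma is classical [15]; we include its proof to fix the constant.

**Lemma A.1.** If $q\ge2$ is a power of two, then $\|P_-Z\|_q\le(\frac12+\frac q\pi)\|Z\|_q$ for matrix functions $Z$ of any size.

*Proof.* Let $c_q$ be the norm of $\mathcal C$, with respect to $\|\cdot\|_q$, on Hermitian trigonometric polynomials $Z$ of mean zero. Then $c_2=1$. Put $Z'=\mathcal CZ$. The function $(Z+iZ')^2$ is analytic and vanishes at $0$, so

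$$
(Z')^2=Z^2+\mathcal C(ZZ'+Z'Z).
$$

If $\|Z\|_{2q}=1$, Hölder's inequality gives $\|Z'\|_{2q}^2\le1+2c_q\|Z'\|_{2q}$. Hence $c_{2q}\le c_q+\sqrt{1+c_q^2}$. By induction, $c_q\le\cot(\pi/(2q))\le2q/\pi$.

Hermitian dilation extends this bound to rectangular $Z$ of mean zero, for which $2P_-Z=Z-i\,\mathcal CZ$. The substitution $Z(\zeta)\mapsto\zeta Z(\zeta^2)$ preserves norms, commutes with $P_-$, and produces a function of mean zero. The lemma follows for all trigonometric polynomials, and then by density. ∎

Assume (6), and let $F$ be a test function. After transposing if necessary, we have $r=r_y$. Let $q\ge2$ be a power of two and let $q'$ be its conjugate exponent.

Write $F=\rho U$, where $\rho=(FF^*)^{1/2}$ and $\|U\|\le1$ pointwise. Let $D$ be the block diagonal part of $\rho$ plus $\varepsilon I$, with $\varepsilon>0$. The block diagonal part is an average of $r$ unitary conjugates of $\rho$, one of which is $\rho$ itself. Therefore

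$$
\rho\le rD,\qquad \int\operatorname{tr}D\le1+m\varepsilon .
$$

A continuous positive definite matrix function on $\mathbb T$ can be written as $aa^*$, with $a$ and $a^{-1}$ bounded and analytic in the disc [19]. Applying this to each block gives a block diagonal $a$ of this kind with $aa^*=D^{2/q}$.

Because $a$ is block diagonal, $\big(Wa-P_-(Wa)\big)a^{-1}$ is a $\mathcal V$-valued function in the Hardy space $H^2$. It is thus annihilated by $F$. Also $P_-(Wa)=P_-(\varphi a)$, since $(\varphi-W)a$ is analytic. Consequently

$$
\int\operatorname{tr}(WF)=\int\operatorname{tr}\big(P_-(\varphi a)\,a^{-1}F\big). \tag{8}
$$

For the first factor, $\|\varphi a\|_q\le\|a\|_q\le(1+m\varepsilon)^{1/q}$. For the second, operator monotonicity of $x^{2/q}$ gives $\rho^{2/q}\le r^{2/q}aa^*$. Hence $\|a^{-1}\rho^{1/q}\|\le r^{1/q}$ almost everywhere, and

$$
\|a^{-1}F\|_{q'}\le r^{1/q}\|\rho^{1/q'}\|_{q'}\le r^{1/q}.
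$$

Apply Hölder's inequality and Lemma A.1 to (8), and let $\varepsilon\to0$. This yields

$$
\Big|\int\operatorname{tr}(WF)\Big|\le r^{1/q}\Big(\frac12+\frac q\pi\Big). \tag{9}
$$

If $r\le4$, take $q=2$. Then $P_-$ has norm one, so the bound improves to $\sqrt r\le2\le\kappa_1$. If $r>4$, choose $q$ so that $x=(\log_2r)/q$ lies in $[1,2)$. Then $r^{1/q}=2^x\le2x$, and the right side of (9) is at most $x+\frac2\pi\log_2r\le\kappa_1$. ∎

## Appendix II

This Appendix proves the bound $\kappa_2$ in two parts. The first bounds the tails of $\|P_-\varphi\|$ with leading constant $1/\pi$. The second passes from the tails to test functions without losing that constant. Put $n=m+p$.

### A. A Tail Bound for the Antistable Part

**Lemma A.2.** Let $\varphi$ be a $p\times m$ matrix function with $\|\varphi\|_\infty\le1$, and let $E\subset\mathbb T$ have measure $\mu>0$. Then

$$
\int_E\|P_-\varphi\|\le\mu\Big(2+\frac1\pi\ln\frac n\mu\Big).
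$$

*Proof.* Let $\Psi$ be the Hermitian dilation of $\varphi$. The largest eigenvalue of $\mathcal C\Psi$ is $\|\mathcal C\varphi\|$. Choose a measurable unit eigenvector $v$ for it, and put

$$
g=1_E\,vv^*,\qquad g'=\mathcal Cg,\qquad g_0=\int g .
$$

Since $\mathcal C$ is skew-adjoint,

$$
\int_E\|\mathcal C\varphi\|=-\int\operatorname{tr}(\Psi g')\le\|g'\|_1. \tag{10}
$$

We estimate $\|g'\|_1$ through an exact identity for eigenvalue distributions. The Herglotz integral of $g$ is an analytic matrix function $\Gamma$ in the disc. It has positive semidefinite real part, value $g_0$ at the origin, and boundary values $g+ig'$. For $\operatorname{Im}w>0$, the function $(wI+i\Gamma)^{-1}$ is therefore analytic and bounded. The mean value property gives

$$
\int(wI-g'+ig)^{-1}=(wI+ig_0)^{-1}. \tag{11}
$$

Let $t$ be a random variable with density $1/(\pi(1+t^2))$. For Hermitian matrices $Z_1$ and $Z_2\ge0$, the function $t\mapsto(wI+Z_1+tZ_2)^{-1}$ is bounded and analytic in $\operatorname{Im}t\ge0$. By Poisson's formula, its expectation is its value at $t=i$. Taking traces in (11), we obtain

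$$
\int\mathbb E\operatorname{tr}(wI+tg-g')^{-1}=\mathbb E\operatorname{tr}(wI+tg_0)^{-1}.
$$

A finite measure on $\mathbb R$ is determined by its Stieltjes transform. So $tg-g'$ and $tg_0$ have the same averaged eigenvalue distribution.

Apply this to $\chi(x)=\min(|x|,1)$. Since $\operatorname{tr}g_0=\mu$,

$$
\int\mathbb E\operatorname{tr}\chi(tg-g')
\le\mathbb E\min(\mu|t|,n)
\le\mu\Big(\frac34+\frac2\pi\ln\frac n\mu\Big). \tag{12}
$$

The last step uses, with $c=n/\mu\ge2$, the estimate

$$
\mathbb E\min(|t|,c)=\frac1\pi\ln(1+c^2)+\frac{2c}\pi\arctan\frac1c\le\frac34+\frac2\pi\ln c .
$$

The function $\chi$ is the sum of a nondecreasing and a nonincreasing function, each with range $[0,1]$. By eigenvalue interlacing, a Hermitian rank one perturbation changes their traces in opposite directions, each by at most one. Since $\chi$ is even, it follows that

$$
\operatorname{tr}\chi(g')\le\operatorname{tr}\chi(tg-g')+1_E .
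$$

Finally, $|x|\le\chi(x)+x^2/4$ and $\|g'\|_2^2\le\|g\|_2^2=\mu$. Combining these facts with (12) gives

$$
\|g'\|_1\le\mu\Big(2+\frac2\pi\ln\frac n\mu\Big).
$$

The lemma follows from (10) and the pointwise bound $\|P_-\varphi\|\le1+\frac12\|\mathcal C\varphi\|$. ∎

Fix $L>0$ and put $\Lambda=2+(\ln n+L)/\pi$. Apply Lemma A.2 to the set where $\|P_-\varphi\|>\Lambda$. If this set has measure $\mu>0$, then

$$
\int(\|P_-\varphi\|-\Lambda)_+\le\frac\mu\pi\ln\frac{e^{-L}}\mu\le e^{-L}. \tag{13}
$$

The final bound is trivial if $\mu=0$.

Now assume (6). Let $W^h$ be the harmonic extension of $W$ to the disc, and let $\omega_\xi$ be harmonic measure at $\xi$. If $\psi$ is an automorphism of the disc with $\psi(0)=\xi$, then $P_-(\varphi\circ\psi)=W\circ\psi-W^h(\xi)$. Applying (13) to $\varphi\circ\psi$ yields

$$
\int\big(\|W-W^h(\xi)\|-\Lambda\big)_+\,d\omega_\xi\le e^{-L},\qquad|\xi|<1. \tag{14}
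$$

### B. Pairing with a Test Function

Let $F$ be a test function. For $\zeta\in\mathbb T$, define a functional $f(\zeta)$ on $\mathcal V$ by $\langle V,f(\zeta)\rangle=\operatorname{tr}(VF(\zeta))$, and give it the norm dual to $\|\cdot\|$. By the definition of a test function, $f$ is a polynomial in $\zeta$ with $f(0)=0$ and $\int\|f\|\le1$. We may assume $f\not\equiv0$.

Let $\xi_t$ be planar Brownian motion started at $0$ and stopped at the time $\tau$ when it reaches $\mathbb T$. Then $W_t=W^h(\xi_t)$ and $f_t=f(\xi_t)$ are bounded continuous martingales that start at zero. The first is $\mathcal V$-valued, and

$$
\int\operatorname{tr}(WF)=\mathbb E\langle W_\tau,f_\tau\rangle .
$$

*Choice of levels.* The continuous function $\|f\|^{1/2}$ is a supremum of subharmonic functions $|\langle V,f\rangle|^{1/2}$, so it is subharmonic. Doob's $L^2$ inequality shows that $f^*=\sup_t\|f_t\|$ satisfies $\mathbb Ef^*\le4$. Moreover,

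$$
\int_0^L\sum_{k\in\mathbb Z}e^{kL+u}\,\mathbb P(f^*\ge e^{kL+u})\,du=\mathbb Ef^* .
$$

We can therefore fix $u$ so that the levels $\ell_k=e^{kL+u}$ satisfy

$$
\sum_k\ell_k\,\mathbb P(f^*\ge\ell_k)\le\frac4L. \tag{15}
$$

*Decomposition.* Define

$$
\tau_k=\tau\wedge\inf\{t:\|f_t\|\ge\ell_k\},\qquad
E_k=\{\tau_k<\tau\},\qquad
\Delta_k=W_{\tau_{k+1}}-W_{\tau_k}.
$$

The events $E_k$ decrease, $E_k\subset\{f^*\ge\ell_k\}$, and $\Delta_k$ vanishes outside $E_k$. Since $f$ is bounded, $\tau_k=\tau$ for large $k$. Since $f$ has finitely many zeros, $\tau_k\to0$ almost surely as $k\to-\infty$. Bounded convergence and optional stopping give

$$
\mathbb E\langle W_\tau,f_\tau\rangle=\sum_k\mathbb E\langle\Delta_k,f_{\tau_{k+1}}\rangle. \tag{16}
$$

*Estimate of one term.* The increment $\Delta_k$ is the conditional expectation of $W_\tau-W_{\tau_k}$ given the path up to time $\tau_{k+1}$. Jensen's inequality, the strong Markov property at $\tau_k$, and (14) give

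$$
\mathbb E(\|\Delta_k\|-\Lambda)_+\le e^{-L}\,\mathbb P(E_k).
$$

We have $\|f_{\tau_{k+1}}\|\le\ell_{k+1}=e^L\ell_k$ everywhere, and $f_{\tau_{k+1}}=f_\tau$ outside $E_{k+1}$. Using $\|\Delta_k\|\le\Lambda1_{E_k}+(\|\Delta_k\|-\Lambda)_+$, we obtain

$$
\big|\mathbb E\langle\Delta_k,f_{\tau_{k+1}}\rangle\big|
\le\Lambda\,\mathbb E\big[\|f_\tau\|\,1_{E_k\setminus E_{k+1}}\big]
+\Lambda\,\ell_{k+1}\mathbb P(E_{k+1})+\ell_k\mathbb P(E_k).
$$

*Summation.* The events $E_k\setminus E_{k+1}$ are disjoint, and $\mathbb E\|f_\tau\|\le1$. With $\beta=3\pi+\ln n$, equations (15) and (16) yield

$$
\Big|\int\operatorname{tr}(WF)\Big|
\le\Lambda+\frac{4(\Lambda+1)}L
=\frac{\beta+L}\pi\Big(1+\frac4L\Big)-1 .
$$

For $L=2\sqrt\beta$ the right side equals $\frac1\pi(2+\sqrt\beta)^2-1$. This is less than $\kappa_2$ because $3\pi<10$. ∎

## References

[1] Ş. Sabău and N. C. Martins, "Stabilizability and norm-optimal control design subject to sparsity constraints," arXiv:1209.1123, 2012.

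[2] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[3] L. Lessard, M. Kristalny and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839, 2012.

[4] X. Qi, M. V. Salapaka, P. G. Voulgaris and M. Khammash, "Structured optimal and robust control with multiple criteria: A convex solution," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[5] C. W. Scherer, "Structured $H_\infty$-optimal control for nested interconnections: A state-space solution," *Systems Control Lett.*, vol. 62, 2013.

[6] C. Bergeling, R. Pates and A. Rantzer, "On closed-form H-infinity optimal control and large-scale systems," arXiv:1903.06444, 2019.

[7] N. Motee and Q. Sun, "Sparsity and spatial localization measures for spatially distributed systems," arXiv:1402.4148, 2014.

[8] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

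[9] K. Glover, "Robust stabilization of linear multivariable systems: Relations to approximation," *Int. J. Control*, vol. 43, 1986.

[10] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[11] J. R. Angelos, C. C. Cowen and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, 1992.

[12] F. Nazarov, G. Pisier, S. Treil and A. Volberg, "Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts," *J. Reine Angew. Math.*, vol. 542, 2002.

[13] U. Haagerup and G. Pisier, "Factorization of analytic functions with values in non-commutative $L_1$-spaces and applications," *Canad. J. Math.*, vol. 41, 1989.

[14] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations I," arXiv:math/9201229, 1992.

[15] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

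[16] N. Randrianantoanina, "Hilbert transform associated with finite maximal subdiagonal algebras," *J. Austral. Math. Soc. Ser. A*, vol. 65, 1998.

[17] P. Lloyd, "Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: Non-existence of localized states," *J. Phys. C*, vol. 2, 1969.

[18] N. Th. Varopoulos, "The Helson–Szegő theorem and $A_p$-functions for Brownian motion and several variables," *J. Funct. Anal.*, vol. 39, 1980.

[19] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.
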